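\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\textbf{The Sample Complexity of Learning the\\ Latent Dimension of Generative Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
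Generative models with an encoder are used to estimate the intrinsic dimension of data, often from samples that are far from exponentially large in that dimension. We determine what can be learned from such samples. The data are the image of a standard normal vector of unknown dimension $r\le d$ under an unknown generator. We assume only that the generator has an encoder and that the product of their Lipschitz constants is at most $L$. We prove that polynomially many observations in $d$ determine $r$ to any fixed relative accuracy, in every ambient dimension, even though no two observations are close to each other. For $L$ above an absolute constant, the minimax relative error from $n$ observations is of exact order $\log L/\log(\log n/\log d)$, from polynomial up to nearly exponential sample sizes. Hence relative error $\varepsilon$ costs $d^{L^{\Theta(1/\varepsilon)}}$ observations. For fixed $L$, an error of order $d/\log d$ persists at $n=\exp(cd/\log d)$, whereas $(CL^2)^d$ observations give the dimension exactly. The lower bound rests on a property of the normal distribution: outside an event of exponentially small probability, a fraction $1/(J+1)$ of its coordinates can be shrunk by a factor exponential in $J$ through a map of bounded distortion.
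\end{abstract}

\noindent\textit{Keywords}: auto-encoders, curse of dimensionality, intrinsic dimension, latent variable models, minimax rate, sample complexity

\section{Introduction}

A latent variable model describes a random vector $X\in\R^p$ as $G(Z)$, where $G$ is a generator and $Z$ is a standard normal vector of smaller dimension $r$ \citep{goodfellow,kingma,tolstikhin}. The number $r$ counts the degrees of freedom of the data, and it has to be inferred from a sample $X_1,\ldots,X_n$. Published estimates for natural images are a few dozen \citep{pope}. For instance, \citet{qiu} obtain $34$ from $16{,}055$ face images. Since $2^{34}$ exceeds $10^{10}$, such a sample cannot resolve the local geometry of the data manifold. This raises the question of whether it contains information about the dimension at all.

\paragraph{Geometric estimators.}
The classical methods read the dimension from the frequency of small distances \citep{grassberger,levina,facco}. \citet{eckmann} observed that correlation-dimension estimates cannot exceed a multiple of $\log n$, so that exponentially many observations in $r$ are needed. The finite-sample analyses of \citet{kim} and \citet{block} also concern samples large enough to resolve the manifold. \citet{erba} treat undersampled data by fitting the distance distribution of a linearly embedded isotropic law, and apply this fit locally when the embedding is curved.

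\paragraph{Generative estimators.}
The latent Wasserstein GAN (LWGAN) of \citet{qiu} starts from an encoder $Q$ and a generator $G$ such that $Q(X)$ is standard normal and $G(Q(X))=X$. It fits this pair with a penalty on the latent rank. Its generalization bound assumes that both maps are Lipschitz. Its consistency theorem lets $n\to\infty$ with $r$ fixed, and with a fixed network class that contains the true pair. \citet{tan} obtain asymptotic consistency for a penalized GAN, and \citet{zhan} estimate the dimension with ordered auto-encoders. These works do not determine how $n$ must grow with $r$.

\medskip
We answer this question for the nonparametric model underlying LWGAN. We assume that an encoder-generator pair exists with $\Lip(Q)\Lip(G)\le L$ and $r\le d$. We assume no further smoothness, no curvature bound and no network structure. Our main result is that, for $L$ above an absolute constant, the best achievable relative error satisfies
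\begin{equation}\label{eq:main}
\frac{|\hat r-r|}{r}\asymp\frac{\log L}{\log(\log n/\log d)}
\qquad\text{whenever}\qquad d^{L}\le n\le\exp\Big(\frac{cd}{L\log d}\Big).
\end{equation}
The upper bound shows that the exponential barrier can be broken: any fixed relative accuracy costs polynomially many observations. To our knowledge, no subexponential guarantee was previously available in this model, even for estimating $r$ within a constant factor. The lower bound applies to every method, including LWGAN, and shows that further accuracy comes extremely slowly. Exact recovery becomes possible at exponential sample sizes.

Section \ref{sec:issues} defines the model and explains why the usual approaches fail. Section \ref{sec:method} introduces the estimator. Section \ref{sec:theory} states the upper bound, the lower bound and the exact recovery result, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

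\section{Issues of Subexponential Sample Sizes}\label{sec:issues}

We write $\|\cdot\|$ for the Euclidean norm and $\gamma_m$ for $N(0,I_m)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Observations are independent and identically distributed.

\begin{defn}\label{def:model}
Let $L\ge1$. Maps $Q:\R^p\to\R^r$ and $G:\R^r\to\R^p$ form an \emph{$L$-stable pair} of rank $r$ and scale $\sigma>0$ if
\[
Q(G(z))=z\quad\text{for all }z\in\R^r,\qquad \Lip(Q)\le1/\sigma,\qquad\Lip(G)\le L\sigma.
\]
The model $\cP_p(r,L)$ consists of the laws of $X=G(Z)$, $Z\sim\gamma_r$, over all such pairs and all scales.
\end{defn}

In this model $Q(X)\sim\gamma_r$ and $G(Q(X))=X$. Thus an $L$-stable pair is an optimal encoder-generator pair in the sense of \citet{qiu} whose two maps are Lipschitz. The support of $X$ is homeomorphic to $\R^r$, so the law of $X$ determines $r$.

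\begin{defn}
The \emph{minimax relative error} $\varepsilon^*(n,d,L,p)$ is the infimum of all $\varepsilon\ge0$ for which some estimator $\hat r(X_1,\ldots,X_n)$ satisfies $\P(|\hat r-r|\le\varepsilon r)\ge2/3$ for every $1\le r\le d$ and every law in $\cP_p(r,L)$.
\end{defn}

Two difficulties arise when $n$ is subexponential in $r$. The first is that the sample has no close pairs. A ball of radius $\sqrt r$ in $\R^r$ has volume at most $(2\pi e)^{r/2}$. Moreover, $\|G(Z)-x\|\le t\sigma\sqrt r$ implies $\|Z-Q(x)\|\le t\sqrt r$. Therefore
\begin{equation}\label{eq:smallball}
\P\big(\|G(Z)-x\|\le t\sigma\sqrt r\big)\le(2t)^r\qquad\text{for all }x\in\R^p,\ t>0.
\end{equation}
If $n\ll2^r$, then with high probability all pairwise distances exceed $\sigma\sqrt r/8$. There are no small distances whose frequency could reveal $r$. The typical distance does not reveal it either, because $\sigma$ is unknown.

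The second difficulty is overfitting. By the Johnson--Lindenstrauss lemma and Kirszbraun's extension theorem, any $n$ points are reconstructed exactly by an auto-encoder with $O(\log n)$ latent coordinates and $\Lip(Q)\Lip(G)\le2$. This construction underlies the stable widths of \citet{cohen}. So a Lipschitz constraint alone does not make the training reconstruction error informative.

\section{The Low-Order Auto-Encoder}\label{sec:method}

We estimate $r$ from the size of a codebook that covers the data. Dimension estimation by vector quantization goes back to \citet{raginsky}. A useful codebook has exponentially many words, far more than there are observations, so its words cannot be fitted one by one. The key point is that polynomially many parameters describe a nearly optimal codebook.

\subsection{Existence of low-order generators}

Fix an integer $k\ge2$. For each candidate rank $s$, define the finite latent space
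\[
\cC_s=\big\{z\in k^{-1/2}\mathbb{Z}^s:\|z\|\le6\sqrt s\big\}.
\]
The cubes of side $k^{-1/2}$ centered at these points lie in a ball of radius $6.5\sqrt s$. Comparing volumes gives
\begin{equation}\label{eq:codebook}
|\cC_s|\le(27\sqrt k)^s.
\end{equation}
Let $\cG_{s,k}$ be the class of generators $g:\cC_s\to\R^p$ with interactions of order at most $k$:
\[
g(z)=\sum_{S\subset\{1,\ldots,s\},\ |S|\le k}g_S(z_S),
\]
where $g_S$ is an arbitrary function of the coordinates in $S$.

\begin{prop}\label{prop:approx}
For every $L$-stable pair of rank $r$ and scale $\sigma$, there is $g\in\cG_{r,k}$ such that
\[
\P\Big(\dist\big(G(Z),g(\cC_r)\big)\le6.5\,L\sigma\sqrt{r/k}\Big)\ge8/9.
\]
\end{prop}

Relative to $\sigma\sqrt r$, this error depends on neither $r$ nor $p$. The proof is the standard low-degree truncation of learning theory \citep{linial}, applied to the decomposition of \citet{efron}.

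\subsection{The proposed estimator}

We encode each observation by its best code and define the rank score
\[
\hat V_n(s)=\inf_{g\in\cG_{s,k}}\ \operatorname*{median}_{1\le i\le n}\ \min_{z\in\cC_s}\|X_i-g(z)\|.
\]
Here the median of $m$ numbers is the $\lceil m/2\rceil$-th smallest. Let $\hat v$ be the median of the distances $\|X_{2i}-X_{2i-1}\|$, $1\le i\le n/2$. The estimator is
\begin{equation}\label{eq:est}
\hat r=\min\big\{1\le s\le d:\hat V_n(s)<256\,L\hat v/\sqrt k\big\},
\end{equation}
with $\hat r=d$ if the set is empty. It uses the upper bounds $L$ and $d$, but not the scale $\sigma$. The order $k$ will be a small multiple of $\log n/\log d$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Error bound for polynomial sample sizes}

The upper bound tolerates noise and outliers, so we state it under a weaker condition than Definition \ref{def:model}.

\begin{assumption}\label{assu:noise}
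There are an $L$-stable pair of rank $r\le d$ and scale $\sigma$, and a coupling of $X$ with $Z\sim\gamma_r$, such that $\P\big(\|X-G(Z)\|>\sigma\sqrt{r/k}\big)\le1/50$.
\end{assumption}

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{assu:noise} holds, $k\ge C$ and $n\ge(4dk)^{8k}$. Then in every ambient dimension $p$, with probability at least $1-e^{-cn}$, the estimator \eqref{eq:est} satisfies
\[
\Big(1-\frac{C\log(2L)}{\log k}\Big)\,r\ \le\ \hat r\ \le\ r.
\]
\end{thm}

For given $L$ and a given relative accuracy, $k$ is a constant and $n$ is polynomial in $d$.

\subsection{Compression of the normal distribution}

The estimator compares volumes. In a fixed dimension, topology separates $\R^r$ from $\R^{r+1}$ much more sharply than volume does, so one might expect a far better estimator to exist. The next theorem shows why none does. Scaling some coordinates of a normal vector by $M^{-J}$ has distortion $M^J$. The same law can be produced by a nonlinear map whose distortion, on almost all of the space, does not depend on $J$.

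\begin{thm}\label{thm:squeeze}
Let $M\ge10$, $J\ge1$ and $\Delta\ge1$ be integers, and let $r=J\Delta$. There are a homeomorphism $(F,W):\R^{r+\Delta}\to\R^r\times\R^\Delta$ that preserves $\gamma_{r+\Delta}$, and a Borel set $\Omega$ with $\gamma_{r+\Delta}(\Omega^c)\le J\exp(-c\Delta/M^3)$, such that for all $y,\tilde y\in\Omega$,
\[
M^{-C}\|y-\tilde y\|\le\|F(y)-F(\tilde y)\|+M^{-J}\|W(y)-W(\tilde y)\|\le M^{C}\|y-\tilde y\|.
\]
\end{thm}

Thus $F$ is a stable encoder that removes $\Delta$ dimensions, has an exactly normal code, and loses only exponentially little in $J$. The construction passes the extra coordinates along a chain of $J$ blocks. Each block stores the incoming vector in its fine-scale position and passes its former position on to the next block, which works at a finer scale.

\subsection{Minimax optimality}

\begin{thm}\label{thm:lower}
Suppose that
\begin{equation}\label{eq:range}
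L\ge C,\qquad d\ge C,\qquad p\ge Cd\log d,\qquad d^L\le n\le\exp\Big(\frac{cd}{L\log d}\Big).
\end{equation}
Then there are integers $d/3\le r_0<r_1\le d$ with
\[
\frac{r_1-r_0}{r_1}\ge\frac{c\log L}{\log(\log n/\log d)}
\]
such that every test $\chi(X_1,\ldots,X_n)\in\{0,1\}$ satisfies
\[
\sup_{\cP_p(r_0,L)}\P(\chi=1)+\sup_{\cP_p(r_1,L)}\P(\chi=0)\ge0.9.
\]
\end{thm}

Theorems \ref{thm:upper} and \ref{thm:lower} together give the precise form of \eqref{eq:main}.

\begin{cor}\label{cor:rate}
Under \eqref{eq:range},
\[
\varepsilon^*(n,d,L,p)\asymp\frac{\log L}{\log(\log n/\log d)}.
\]
In particular, fix $L\ge C$ and $0<\varepsilon\le c$. For all large $d$ and $p\ge Cd\log d$, the least $n$ with $\varepsilon^*(n,d,L,p)\le\varepsilon$ lies between $d^{L^{c/\varepsilon}}$ and $d^{L^{C/\varepsilon}}$.
\end{cor}

\subsection{Exact recovery}

For fixed $L\ge C$, the error at the upper end of \eqref{eq:range} is still of order $d/\log d$. At exponential sample sizes it vanishes. Let $\tilde r$ be the least $s\ge1$ for which there are maps $Q':\R^p\to\R^s$ and $G':\R^s\to\R^p$ with $\Lip(Q')\Lip(G')\le L$ and $G'(Q'(X_i))=X_i$ for all $i$. This is the least rank at which the empirical reconstruction term of LWGAN vanishes under the Lipschitz constraint.

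\begin{thm}\label{thm:exact}
For every law in $\cP_p(r,L)$ and every $\eta\in(0,1)$, if $n\ge(CL^2)^r\log(2L/\eta)$, then $\P(\tilde r=r)\ge1-\eta$.
\end{thm}

The proof is a finite-sample version of the Borsuk--Ulam argument in \citet[Theorem 1]{kvalheim}. For fixed $L\ge C$, Theorems \ref{thm:lower} and \ref{thm:exact} place the logarithm of the sample complexity of exact recovery between constant multiples of $d/\log d$ and $d$.

Exact recovery does depend on the absence of noise. Under Assumption \ref{assu:noise}, the error in Theorem \ref{thm:upper} cannot be improved at any sample size.

\begin{cor}\label{cor:noise}
Fix $k\ge L\ge C$. For all large $d$ and $p\ge2d$, a single distribution on $\R^p$ satisfies Assumption \ref{assu:noise} with two ranks $r_0<r_1\le d$ such that $(r_1-r_0)/r_1\ge c\log L/\log k$.
\end{cor}

\section{Conclusion}\label{sec:conclusion}

The existence of a stable encoder-generator pair makes the latent dimension learnable, to any fixed relative accuracy, from polynomially many observations. Learning it exactly takes nearly exponentially many, and Corollary \ref{cor:rate} gives the optimal error between these regimes. The estimator succeeds by limiting the interaction order of the generator, which a Lipschitz constraint alone does not enforce on the sample.

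Several questions remain open. We do not determine the error between $n=\exp(cd/(L\log d))$ and the exact recovery bound, and the lower bound does not cover nearly isometric generators. The estimator \eqref{eq:est} solves a nonconvex problem, and we do not know whether a polynomial-time method achieves the same guarantee. Finally, our constants are large. The theorems describe how the problem scales with the dimension, and they neither confirm nor refute a particular numerical estimate.

\appendix
\section{Proof of Theorems}

We use standard concentration, covering and Vapnik--Chervonenkis (VC) bounds as presented in \citet{vershynin}.

\subsection{Proof of Proposition \ref{prop:approx}}

Round each coordinate of $Z$ to the nearest multiple of $k^{-1/2}$, and call the result $\bar Z$. Its coordinates are independent, $\E\bar Z_i^2\le(1+k^{-1/2}/2)^2\le2$, and
\[
\|G(Z)-G(\bar Z)\|\le\tfrac12L\sigma\sqrt{r/k}.
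\]
Let $G(\bar Z)=\sum_Sg_S(\bar Z_S)$ be the orthogonal decomposition of \citet{efron}. In this decomposition, averaging over the $i$-th coordinate removes exactly the terms with $i\in S$. Let $\bar Z^{(i)}$ be $\bar Z$ with its $i$-th coordinate resampled. Then
\[
\sum_S|S|\,\E\|g_S\|^2=\frac12\sum_{i=1}^r\E\|G(\bar Z)-G(\bar Z^{(i)})\|^2\le2L^2\sigma^2r.
\]
Hence $g=\sum_{|S|\le k}g_S$ satisfies $\E\|G(\bar Z)-g(\bar Z)\|^2\le2L^2\sigma^2r/k$. By Markov's inequality, each of the events
\[
\|G(\bar Z)-g(\bar Z)\|>6L\sigma\sqrt{r/k},\qquad\|\bar Z\|>6\sqrt r
\]
has probability at most $1/18$. Outside them, $\bar Z\in\cC_r$ and $\|G(Z)-g(\bar Z)\|\le6.5L\sigma\sqrt{r/k}$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\emph{Step 1: the scale.} Let $Z,Z'$ be independent with law $\gamma_r$. By Markov's inequality and \eqref{eq:smallball}, each of the events
\[
\|G(Z)-G(Z')\|>4L\sigma\sqrt r,\qquad\|G(Z)-G(Z')\|\le\sigma\sqrt r/16
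\]
has probability at most $1/8$. For $k\ge64^2$, the noise changes a pairwise distance by at most $\sigma\sqrt r/32$, except with probability $1/25$. Since $1/8+1/25<1/2$, Hoeffding's inequality gives $\sigma\sqrt r/32\le\hat v\le5L\sigma\sqrt r$ with probability at least $1-e^{-cn}$. On this event the threshold in \eqref{eq:est} satisfies
\begin{equation}\label{eq:threshold}
8L\sigma\sqrt{r/k}\ \le\ 256L\hat v/\sqrt k\ \le\ \tau:=1280L^2\sigma\sqrt{r/k}.
\end{equation}

\emph{Step 2: rank $r$ is accepted.} Take $g$ from Proposition \ref{prop:approx}. An observation lies within $7.5L\sigma\sqrt{r/k}$ of $g(\cC_r)$ with probability at least $8/9-1/50$. With probability at least $1-e^{-cn}$, more than half of the observations do so. Together with \eqref{eq:threshold}, this shows that rank $r$ passes the test in \eqref{eq:est}.

\emph{Step 3: a small codebook covers little probability.} Fix an integer $1\le s<(1-C_1\log(2L)/\log k)r$, where $C_1$ is a large absolute constant. By \eqref{eq:smallball}, \eqref{eq:codebook} and Assumption \ref{assu:noise}, every $g\in\cG_{s,k}$ satisfies
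\begin{align}
\P\big(\dist(X,g(\cC_s))\le4\tau\big)
&\le\frac1{50}+(27\sqrt k)^s\Big(\frac{CL^2}{\sqrt k}\Big)^r\notag\\
&\le\frac1{50}+\big(27CL^2(2L)^{-C_1/2}\big)^r\le\frac18.\label{eq:cover}
\end{align}

\emph{Step 4: uniformity over the generators.} Let $\mathcal E_s$ be the event that, for some $g\in\cG_{s,k}$, at least $n/2$ observations lie within $\tau$ of $g(\cC_s)$. We bound its probability by symmetrization. To remove the ambient dimension we use a random projection, as in \citet{arriaga}.

Draw an independent sample $X_1',\ldots,X_n'$. Also draw an independent $q\times p$ matrix $\Pi$ with independent $N(0,1/q)$ entries, where $q=\lceil C\log(2n|\cC_s|)\rceil$. Condition on an original sample in $\mathcal E_s$, and fix a generator $g$ that witnesses the event. By \eqref{eq:cover} and Markov's inequality, with probability at least $1/2$, at most $n/4$ of the $X_i'$ lie within $4\tau$ of $g(\cC_s)$. Given both samples, the Johnson--Lindenstrauss lemma shows that with probability at least $1/2$, $\Pi$ preserves all $2n|\cC_s|$ distances between observations and codewords within a factor of two.

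Therefore $\P(\mathcal E_s)\le4\P(\mathcal E_s')$, where $\mathcal E_s'$ is the following event: for some $g':\cC_s\to\R^q$ with interactions of order at most $k$,
\begin{equation}\label{eq:ghost}
\sum_{i=1}^n\Big[\mathbf 1\big\{\dist(\Pi X_i,g'(\cC_s))\le2\tau\big\}-\mathbf 1\big\{\dist(\Pi X_i',g'(\cC_s))\le2\tau\big\}\Big]\ge\frac n4.
\end{equation}

Each coordinate of a point in $\cC_s$ takes at most $13\sqrt{sk}$ values. Hence $g'(z)=B\psi(z)$ for a matrix $B$, where $\psi(z)$ lists the indicators of all assignments of values to at most $k$ coordinates. The length of $\psi$ is at most
\[
(1+13s\sqrt{sk})^k\le N:=(4dk)^{2k}\le n^{1/4}.
\]
The expression $\|x-B\psi(z)\|^2-4\tau^2$ is affine in the pair $(B,B^{\top}B)$, which has at most $qN+N^2$ entries. The sets $\{(x,z):\|x-B\psi(z)\|\le2\tau\}$ therefore form a class of VC dimension at most $qN+N^2$. By Sauer's lemma, as $g'$ varies, the $2n$ indicators in \eqref{eq:ghost} take at most $(2n|\cC_s|+1)^{qN+N^2}$ joint values. Since $\log|\cC_s|\le N$, the logarithm of this number is at most
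\[
CN(N+\log n)^2\le Cn^{3/4}.
\]

Now condition on $\Pi$ and on the unordered pairs $\{X_i,X_i'\}$. For each of these joint values, the sum in \eqref{eq:ghost} is a sum of independent symmetric variables bounded by one. It reaches $n/4$ with probability at most $e^{-n/32}$. Thus
\[
\P(\mathcal E_s)\le4\exp(Cn^{3/4}-n/32).
\]
Outside $\mathcal E_s$ we have $\hat V_n(s)\ge\tau$, so rank $s$ is rejected whenever \eqref{eq:threshold} holds. A union bound over at most $d\le n$ values of $s$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:squeeze}}

Set $\theta=c_0M^{-3}$, where $c_0$ is a small absolute constant.

\emph{Step 1: an orthogonal matrix.} There is an orthogonal $\Delta\times\Delta$ matrix $U$ such that
\begin{equation}\label{eq:up}
\|U_{S,S'}\|_{\mathrm{op}}\le\frac1{10M}\qquad\text{whenever }|S|,|S'|\le\theta\Delta,
\end{equation}
where $U_{S,S'}$ is the submatrix with rows $S$ and columns $S'$. This is a standard uncertainty principle; compare \citet{lyubarskii}. It is vacuous if $\theta\Delta<1$. Otherwise, let $U$ be uniformly random. For fixed unit vectors $x,x'$, we have $\P(|\langle x,Ux'\rangle|>t)\le2e^{-\Delta t^2/2}$. Choose a $1/4$-net of the unit sphere of each coordinate subspace of dimension $\lfloor\theta\Delta\rfloor$. These nets can be taken to have at most $(9e/\theta)^{\theta\Delta}$ points in total. With $t^2=6\theta\log(9e/\theta)$, a union bound over pairs of net points gives a matrix $U$ for which all the norms in \eqref{eq:up} are at most $2t\le C\theta^{1/3}$. This proves \eqref{eq:up} for small $c_0$.

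\emph{Step 2: a map of the plane.} Define $R$ by $2e^{-R^2/2}=\theta/4$. Let $T:\R^2\to\R^2$ rotate the circle of radius $\rho$ by an angle that equals $\pi/2$ for $\rho\le R$, equals zero for $\rho\ge2R$, and is linear in $\rho$ in between. Such rotations are familiar from nonlinear independent component analysis \citep{hyvarinen}. The map $T$ preserves $\gamma_2$, and both $T$ and $T^{-1}$ have Lipschitz constant at most $1+\pi<5$.

For an integer $m\ge1$, divide $[-R,R]$ into $m$ intervals of equal length. On the interior $I$ of each interval, let $u_I:I\to\R$ be the increasing map that sends $\gamma_1(\cdot\mid I)$ to $\gamma_1$. Define $(z',v)=H_m(z,w)$ by
\[
z'\in I,\qquad(u_I(z'),v)=T(u_I(z),w)\qquad\text{if }z\in I,
\]
and let $H_m$ be the identity elsewhere. It is also the identity wherever $|u_I(z)|\ge2R$, and hence near the endpoints of each interval. So $H_m$ is a locally bi-Lipschitz homeomorphism of $\R^2$, and it preserves $\gamma_2$.

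Let $\varphi$ be the standard normal density. Then $u_I'(z)=\varphi(z)/[\gamma_1(I)\varphi(u_I(z))]$, which lies between $me^{-3R^2}$ and $me^{3R^2}$ whenever $|u_I(z)|\le2R$. Put $K=5e^{6R^2}$, so that $K\le M^C$. Write $\delta$ for the difference between the values of a variable at two inputs. The chain rule gives
\begin{equation}\label{eq:gadget}
|\delta z'|\le K|\delta z|+\frac Km|\delta w|,\qquad|\delta v|\le Km|\delta z|+5|\delta w|.
\end{equation}
The inverse map satisfies the same bounds, with $(z,w)$ and $(z',v)$ exchanged.

Call $(z,w)$ \emph{regular} if $z$ lies in some $I$ and $u_I(z)^2+w^2\le R^2$. The irregular points have $\gamma_2$-probability at most $2e^{-R^2/2}=\theta/4$. At a regular point we have $v=u_I(z)$, which is also the value of $v$ at $(z,0)$. Applying \eqref{eq:gadget} to two inputs with second coordinate zero, we obtain
\begin{equation}\label{eq:regular}
|\delta v|\le Km|\delta z|\qquad\text{if both inputs are regular.}
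\end{equation}

\emph{Step 3: the chain.} Let $z=(z_1,\ldots,z_J)$, where each $z_j\in\R^\Delta$, and let $w_J\in\R^\Delta$. For $j=J,J-1,\ldots,1$, define
\[
(z_j',v_j)=H_{M^j}(z_j,w_j),\qquad w_{j-1}=Uv_j,
\]
where $H_{M^j}$ acts on each of the $\Delta$ coordinate pairs. Put $y=(z_1',\ldots,z_J',w_0)$. Every operation is a homeomorphism that preserves the standard normal law, so the same is true of $(z,w_J)\mapsto y$. We take its inverse:
\[
F(y)=z,\qquad W(y)=w_J.
\]

Let $\Omega$ be the set of $y$ such that, at every stage $j$, at most $\theta\Delta/2$ of the coordinate pairs of $(z_j,w_j)$ are irregular. If $y\sim\gamma_{r+\Delta}$, then $(z_j,w_j)\sim\gamma_{2\Delta}$ for each $j$. Chernoff's inequality gives $\gamma_{r+\Delta}(\Omega^c)\le Je^{-\theta\Delta/12}$.

Fix $y,\tilde y\in\Omega$, and set $a_j=M^{-j}\|\delta w_j\|$ for $0\le j\le J$. Write $a=(a_0,\ldots,a_J)$ and $z'=(z_1',\ldots,z_J')$. We must compare $\|\delta y\|$ with $\|\delta z\|+a_J$.

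\emph{Step 4: the upper bound.} We have $\|\delta v_j\|=M^{j-1}a_{j-1}$ and $M\ge10$. The inverse form of \eqref{eq:gadget} therefore gives
\[
a_j\le K\|\delta z_j'\|+\tfrac12a_{j-1},\qquad\|\delta z_j\|\le K\|\delta z_j'\|+Ka_{j-1}.
\]
Taking Euclidean norms over $j$ yields $\|a\|\le2(a_0+K\|\delta z'\|)$ and $\|\delta z\|\le K\|\delta z'\|+K\|a\|$. Hence $\|\delta z\|+a_J\le CK^2\|\delta y\|$.

\emph{Step 5: the lower bound.} Let $S_j$ be the set of coordinates that are irregular at stage $j$ for $y$ or for $\tilde y$. Then $|S_j|\le\theta\Delta$. Put $b_j=M^{-j}\|(\delta w_j)_{S_j}\|$ for $1\le j\le J$. By \eqref{eq:gadget} and \eqref{eq:regular}, we can write $\delta v_j=e_j+f_j$, where
\[
\|e_j\|\le KM^j\|\delta z_j\|,\qquad\|f_j\|\le5M^jb_j,\qquad f_j\text{ is supported on }S_j.
\]
Now $\delta w_{j-1}=Ue_j+Uf_j$. Applying \eqref{eq:up} to $(Uf_j)_{S_{j-1}}$, we find
\begin{align*}
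b_{j-1}&\le KM\|\delta z_j\|+\tfrac12b_j&&(2\le j\le J),\\
a_{j-1}&\le KM\|\delta z_j\|+5Mb_j&&(1\le j\le J).
\end{align*}
The factor $1/2$ in the first line prevents the distortion from accumulating along the chain. Since $b_J\le a_J$, taking Euclidean norms over $j$ gives
\[
\|b\|\le2(a_J+KM\|\delta z\|),\qquad\|a\|\le a_J+KM\|\delta z\|+5M\|b\|.
\]
Finally, \eqref{eq:gadget} gives $\|\delta z_j'\|\le K\|\delta z_j\|+Ka_j$. Thus
\[
\|\delta y\|\le K\|\delta z\|+(K+1)\|a\|\le CK^2M^2(\|\delta z\|+a_J).
\]
Since $K\le M^C$ and $M\ge10$, Steps 4 and 5 prove the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We need two lemmas. The first is the outer extension of \citet{mahabadi}, which allows us to ignore an exceptional set of latent points.

\begin{lem}\label{lem:extend}
Let $D\ge1$ and $A\subset\R^m$. Suppose that $f:A\to\R^{p'}$ satisfies $\sigma\|z-\tilde z\|\le\|f(z)-f(\tilde z)\|\le D\sigma\|z-\tilde z\|$. Then there is a $4D$-stable pair of rank $m$ and scale $\sigma/\sqrt2$ in $\R^{p'+m}$ whose generator equals $(f,0)$ on $A$.
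\end{lem}

\begin{proof}
By Kirszbraun's theorem, $f$ and its inverse extend to the whole spaces with the same Lipschitz constants. Call the extensions $f$ and $f^-$. Set
\[
G(z)=\big(f(z),\ \sigma[z-f^-(f(z))]\big),\qquad Q(x,x')=f^-(x)+x'/\sigma.
\]
Then $Q\circ G$ is the identity, $\Lip(G)\le\sqrt5D\sigma$ and $\Lip(Q)\le\sqrt2/\sigma$.
\end{proof}

The second lemma provides a random map that separates nearby latent points, yet looks like independent noise on a sample. Let $A_m=\{z\in\R^m:\sqrt m/2\le\|z\|\le2\sqrt m\}$, so that $\gamma_m(A_m^c)\le2e^{-cm}$.

\begin{lem}\label{lem:field}
Let $d\ge C$ and $d/3\le m\le d$, and let $k\le d$ be odd. Put $\ell=\sqrt{d/k}$ and $q=\lceil C_2d\log d\rceil$, where $C_2$ is a large absolute constant. There is a random map $\xi_m:\R^m\setminus\{0\}\to\R^q$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $0.99$, for all $z,\tilde z\in A_m$,
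\[
c\min\{\ell,\|z-\tilde z\|\}\le\|\xi_m(z)-\xi_m(\tilde z)\|\le C\|z-\tilde z\|.
\]
\item[(b)] Let $Z_i\sim\gamma_m$ and $E_i\sim N(0,\ell^2I_q/q)$, $i\le n$, be independent of each other and of $\xi_m$. The total variation distance between the laws of $(Z_i,\xi_m(Z_i))_{i\le n}$ and $(Z_i,E_i)_{i\le n}$ is at most $n\sqrt q\,(k/m)^{k/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
For $z\ne0$, let $u=z/\|z\|$ and $\alpha=\|z\|/(2\sqrt m)$. Define the unit vectors
\[
b(z)=(u\cos\alpha,\ u\sin\alpha)\in\R^{2m},\qquad\phi(z)=b(z)^{\otimes k}.
\]
Let $\Gamma$ be a $q\times(2m)^k$ matrix with independent $N(0,1/q)$ entries, and set $\xi_m=\ell\,\Gamma\phi$.

(a) Take distinct $z,\tilde z\in A_m$. Write $b=b(z)$, $\tilde b=b(\tilde z)$ and $t=\langle b,\tilde b\rangle=\cos(\alpha-\tilde\alpha)\langle u,\tilde u\rangle$. Since $|\alpha-\tilde\alpha|\le3/4$,
\[
1-t\asymp|\alpha-\tilde\alpha|^2+\|u-\tilde u\|^2\asymp\|z-\tilde z\|^2/d.
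\]
Since $k$ is odd, $\|\phi(z)-\phi(\tilde z)\|^2=2(1-t^k)\asymp\min\{1,k(1-t)\}$. Therefore
\[
\ell\|\phi(z)-\phi(\tilde z)\|\asymp\min\{\ell,\|z-\tilde z\|\}.
\]
It remains to show that $\Gamma$ preserves all these differences within a factor of two. This is a random projection bound of the type proved by \citet{baraniuk}. With $e=(b-\tilde b)/\|b-\tilde b\|$,
\[
\frac{\phi(z)-\phi(\tilde z)}{\|b-\tilde b\|}=\sum_{i=0}^{k-1}b^{\otimes i}\otimes e\otimes\tilde b^{\otimes(k-1-i)}.
\]
The left side has squared norm $(1-t^k)/(1-t)\ge1/2$. The right side is a $k^2$-Lipschitz function of the three unit vectors $b,\tilde b,e\in\R^{2m}$. Hence the symmetric set $\mathcal T$ of normalized differences of $\phi$ has $\epsilon$-covering number at most $(Ck^2/\epsilon)^{6m}$ for $0<\epsilon\le2$. By Dudley's entropy bound, its Gaussian width $w(\mathcal T)$ is at most $C\sqrt{d\log d}$. The matrix deviation inequality \citep[Theorem 9.1.1]{vershynin} states that
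\[
\E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-1\big|\le Cw(\mathcal T)/\sqrt q.
\]
For large $C_2$, Markov's inequality makes the supremum at most $1/2$ with probability at least $0.99$.

(b) Condition on the $Z_i$, and let $\Sigma$ be the Gram matrix of the vectors $\phi(Z_i)$. The $q$ rows of the matrix $(\xi_m(Z_1),\ldots,\xi_m(Z_n))$ are independent with law $N(0,\ell^2\Sigma/q)$. If the Frobenius norm $\|\Sigma-I\|_F$ is at most $1/2$, the Kullback--Leibler divergence from the law of $(E_1,\ldots,E_n)$ is
\[
\frac q2\big(\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big)\le\frac q2\|\Sigma-I\|_F^2.
\]
By Pinsker's inequality, the conditional total variation distance is at most $\sqrt q\|\Sigma-I\|_F$. This bound holds trivially when $\|\Sigma-I\|_F>1/2$. For independent uniform unit vectors $u,\tilde u\in\R^m$,
\[
\E\langle u,\tilde u\rangle^{2k}=\frac{(2k-1)!!}{m(m+2)\cdots(m+2k-2)}\le\Big(\frac km\Big)^k.
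\]
Thus $\E\|\Sigma-I\|_F^2\le n^2(k/m)^k$, and (b) follows by averaging over the $Z_i$.
\end{proof}

We now prove the theorem.

\emph{Step 1: the parameters.} Put $\kappa=\log n/\log d$, so that $\kappa\ge L$. If $\kappa\le d^{1/4}$, let $k$ be the least odd integer that is at least $8\kappa$; then $3k/d\le d^{-1/2}$. Otherwise, let $k$ be the least odd integer that is at least $4\log n$; then $3k/d\le1/e$. In both cases \eqref{eq:range} gives
\begin{equation}\label{eq:k}
k\le\min\{\kappa^2,d\},\qquad(3k/d)^k\le n^{-4}.
\end{equation}
Let $M=\lfloor L^{c_1}\rfloor$, where $c_1\le1/3$ is a small absolute constant. We take the lower bound on $L$ large enough that $M\ge10$. Define
\[
J=\Big\lceil\frac{\log k}{\log M}\Big\rceil,\qquad\Delta=\Big\lfloor\frac d{J+1}\Big\rfloor,\qquad r_0=J\Delta,\qquad r_1=(J+1)\Delta.
\]
Then $J\le\log d$ and $d/3\le r_0<r_1\le d$. Since $k\le\kappa^2$ and $\kappa\ge L$,
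\[
\frac{r_1-r_0}{r_1}=\frac1{J+1}\ge\frac{c\log L}{\log\kappa}.
\]

\emph{Step 2: two random generators.} Take $F,W,\Omega$ from Theorem \ref{thm:squeeze}, and $\xi_{r_0},\xi_{r_1}$ from Lemma \ref{lem:field}. Define maps into $\R^{r_0+q}$ by
\[
f_0(z)=\big(z,\xi_{r_0}(z)\big),\qquad f_1(y)=\big(F(y),\xi_{r_1}(y)\big),
\]
and let
\[
\Omega_0=A_{r_0},\qquad\Omega_1=\Omega\cap A_{r_1}\cap\{y:\|W(y)\|\le2\sqrt d\}.
\]
We have $M^3\le L$ and $\Delta\ge cd/\log d$. If the constant $c$ in \eqref{eq:range} is small enough, it follows that
\begin{equation}\label{eq:exception}
\gamma_{r_i}(\Omega_i^c)\le J\exp(-c\Delta/M^3)+Ce^{-cd}\le0.01/n,\qquad i=0,1.
\end{equation}

Suppose that the event in Lemma \ref{lem:field}(a) holds. Then $f_0$ is bi-Lipschitz on $\Omega_0$ with absolute constants. Let $\Lambda=M^C$ be the constant of Theorem \ref{thm:squeeze}. The map $f_1$ is $C\Lambda$-Lipschitz on $\Omega_1$. For $y,\tilde y\in\Omega_1$, we have $M^{-J}\|W(y)-W(\tilde y)\|\le4\sqrt d/k\le4\ell$, and hence
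\[
\|F(y)-F(\tilde y)\|\ge\|y-\tilde y\|/\Lambda-4\ell.
\]
If $\|y-\tilde y\|\ge8\Lambda\ell$, the right side is at least $\|y-\tilde y\|/(2\Lambda)$. Otherwise, Lemma \ref{lem:field}(a) gives $\|\xi_{r_1}(y)-\xi_{r_1}(\tilde y)\|\ge c\|y-\tilde y\|/\Lambda$.

So both maps satisfy the hypothesis of Lemma \ref{lem:extend} with $D\le C\Lambda^2$, and $4D\le L$ when $c_1$ is small. After appending zero coordinates, we obtain generators $G_i:\R^{r_i}\to\R^p$ whose laws belong to $\cP_p(r_i,L)$ and which equal $(f_i,0)$ on $\Omega_i$. This requires only $p\ge2d+q$.

\emph{Step 3: the samples are indistinguishable.} Let $\mu$ be the law of $(Z,E,0)\in\R^p$, where $Z\sim\gamma_{r_0}$ and $E\sim N(0,\ell^2I_q/q)$ are independent. Let $\nu_i$ be the joint law of $n$ observations generated by $(f_i,0)$, averaged over $\xi_{r_i}$. Since $F$ sends $\gamma_{r_1}$ to $\gamma_{r_0}$, Lemma \ref{lem:field}(b) and \eqref{eq:k} show that both $\nu_0$ and $\nu_1$ are within $\sqrt q/n\le0.01$ of $\mu^{\otimes n}$ in total variation.

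The generator $G_i$ is defined with probability at least $0.99$. When it is defined, \eqref{eq:exception} shows that its sample coincides with that of $(f_i,0)$ with probability at least $0.99$. Consequently, for every test $\chi$,
\[
\sup_{\cP_p(r_i,L)}\P(\chi\ne i)\ge\nu_i(\chi\ne i)-0.02\ge\mu^{\otimes n}(\chi\ne i)-0.03.
\]
Adding these inequalities for $i=0,1$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:rate}}

Let $\kappa=\log n/\log d$ and $k=\lfloor\kappa/24\rfloor$. Under \eqref{eq:range} we have $C\le k\le d$, $\log k\asymp\log\kappa$ and $(4dk)^{8k}\le d^{24k}\le n$. So Theorem \ref{thm:upper} gives the upper bound.

Conversely, suppose that an estimator has relative error less than $(r_1-r_0)/(2r_1)$ with probability at least $2/3$ throughout the model. Comparing it with $(r_0+r_1)/2$ gives a test whose two error probabilities sum to at most $2/3$. This contradicts Theorem \ref{thm:lower}.

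For the last assertion, take $\kappa$ of order $L^{c/\varepsilon}$ and of order $L^{C/\varepsilon}$. Both choices satisfy \eqref{eq:range} for large $d$, and $\varepsilon^*$ is nonincreasing in $n$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}

The true pair shows that $\tilde r\le r$, so we may assume $r\ge2$. Write $X_i=G(Z_i)$ and put $t=1/(3L^2)$. The sphere of radius $\sqrt r$ has a $(t\sqrt r/2)$-net with at most $(5/t)^r$ points. The ball of radius $t\sqrt r/2$ around each net point contains a cube of side $t$, so it has $\gamma_r$-probability at least $(ct)^r$. Hence every point of the sphere lies within $t\sqrt r$ of some $Z_i$, except with probability at most $(5/t)^r\exp(-n(ct)^r)\le\eta$.

Suppose that this event holds and that a pair $(Q',G')$ as in the definition of $\tilde r$ has rank $s<r$. The map $\Phi=Q\circ G'\circ Q'\circ G$ is $L^2$-Lipschitz and fixes every $Z_i$. Thus, on the sphere,
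\[
\|\Phi(z)-z\|\le(1+L^2)t\sqrt r<\sqrt r.
\]
By the Borsuk--Ulam theorem, the continuous map $Q'\circ G$ into $\R^s$ takes the same value at two antipodal points $z$ and $-z$ of the sphere. Then $\Phi(z)=\Phi(-z)$, which is impossible because $z$ and $-z$ are at distance $2\sqrt r$. \qed

\subsection{Proof of Corollary \ref{cor:noise}}

Take $M=\lfloor L^{c_1}\rfloor$ as above and $J=\lceil\log k/\log M\rceil+C_3$, where $C_3$ is a large absolute integer. Define $\Delta,r_0,r_1$ from $J$ as in the proof of Theorem \ref{thm:lower}. Since $k\ge L$, we have $(r_1-r_0)/r_1\ge c\log L/\log k$.

Let $Y\sim\gamma_{r_1}$ and $X=(F(Y),0)\in\R^p$. The law of $X$ belongs to $\cP_p(r_0,1)$, so Assumption \ref{assu:noise} holds with rank $r_0$. On the other hand, apply Lemma \ref{lem:extend} to $(F,M^{-J}W)$ on $\Omega$. By Theorem \ref{thm:squeeze}, this gives an $L$-stable pair of rank $r_1$ and scale $\sigma\ge M^{-C}$. With probability tending to one as $d\to\infty$, we have $Y\in\Omega$ and $\|W(Y)\|\le2\sqrt{r_1}$. On this event,
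\[
\|X-G(Y)\|\le2M^{-J}\sqrt{r_1}\le\sigma\sqrt{r_1/k}
\]
when $C_3$ is large. So Assumption \ref{assu:noise} also holds with rank $r_1$. \qed

\end{document}
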